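\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}

\title{The Depth--Dimension Tradeoff for Decoding \\ Sparse Superpositions by Iterative Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of reading $m$ features, at most $k$ of them active, from a $d$-dimensional superposition of Gaussian directions. A linear probe that works on all inputs needs about $k^2$ dimensions, while an iterative decoder of unlimited depth needs only $\mathcal{O}(k\log m)$. We determine the requirement at every depth in between, for decoders whose features interact through a bottleneck, as they do in unrolled thresholding algorithms. When $m$ exceeds a fixed power of $d$ and $k$, the dimension that is necessary and sufficient for entrywise error $\varepsilon$ with $L$ layers is
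\[
\Theta\Big(k\log m\cdot\max\Big\{1,\ \tfrac1L\,(k/\varepsilon^2)^{1/L}\Big\}\Big),
\]
with absolute constants. In particular, reaching the compressed sensing dimension takes $\Theta(\log k/\log\log k)$ layers at constant $\varepsilon$. The upper bound comes from showing that stagewise thresholding converges at a factorial rate, uniformly over signals. The lower bound allows arbitrary nonlinearities, unlimited computation, and shared parameters that depend on the entire dictionary.
\end{abstract}

\section{Introduction}

The \emph{superposition} hypothesis holds that a neural network represents many more features than it has dimensions, by assigning a direction to each feature and adding up the active ones~\cite{elhage}. Formally, let $\Sigma_k$ be the set of vectors in $[-1,1]^m$ with at most $k$ nonzero entries. A feature vector $z\in\Sigma_k$ is stored as
\begin{equation}\label{eq:model}
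y=Az=\sum_{j=1}^m z_ja_j\in\R^d,\qquad d\ll m .
\end{equation}
A decoder must compute from $y$ an estimate with $\|\widehat z-z\|_\infty\le\varepsilon$, and it must do so for every $z\in\Sigma_k$. We study the standard model of a generic dictionary, in which the directions $a_j$ are independent Gaussian vectors.

Two extreme cases are understood. Garg, Kleinberg and Peng~\cite{gkp} show that at constant $\varepsilon$ a linear decoder succeeds with $d=\mathcal{O}(k^2\log m)$, and that a nearly quadratic dependence on $k$ is necessary. Compressed sensing achieves $d=\mathcal{O}(k\log m)$~\cite{crt}, but its decoders are iterative. Running such a decoder for $L$ iterations gives a network with $L$ layers~\cite{lista,alista}, and networks of this kind have been proposed for reading features that linear probes miss~\cite{vompa}; see~\cite{survey} for a survey. This leaves open how much dimension each further layer can save.

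A sharp answer faces three obstacles. (i) The usual analysis of iterative thresholding charges the worst-case contraction factor in every iteration, although no single signal need be that bad in all of them. (ii) A lower bound has to cover learned step sizes, thresholds and nonlinearities, so it cannot follow the dynamics of one algorithm. (iii) Signals drawn independently of $A$ can already be read by a linear probe when $d$ is nearly linear in $k$~\cite{vompa}, so hard signals have to depend on the dictionary.

In this paper, we determine the tradeoff for \emph{bottleneck decoders} (Definition~\ref{def:dec}). In such a decoder each feature may process its own direction arbitrarily, and the features exchange a limited number of bits in each layer. Write $\mu=(k\log m)/d$. We prove that for small $\mu$ the best worst-case error at depth $L$ is
\[
\sqrt k\,\big(\Theta(\mu/L)\big)^{L/2}
\]
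as long as this quantity is below one, and that for large $\mu$ the error is at least $1/2$ at every depth $L<k$.

The best earlier upper bound that we know is the geometric rate $\sqrt k\,(C\mu)^{L/2}$ of iterative hard thresholding (IHT) and related methods~\cite{iht,cosamp,fr}. We gain a factor $L^{-L/2}$. Our algorithm is stagewise orthogonal matching pursuit~\cite{stomp} with a fixed threshold, and the contribution is its uniform analysis. Iteration counts that depend on the magnitude profile of the signal appear in~\cite{cosamp,htp}, and our accounting is related to theirs. For lower bounds, the result of~\cite{gkp} holds for arbitrary dictionaries but concerns a single layer. The impossibility result of~\cite{bhk} concerns one hidden layer and signals of unbounded magnitude. The bounds of~\cite{cmw} cover any fixed number of first-order iterations, for random signals with $k$, $d$ and $m$ proportional. None of these yields a depth hierarchy for~\eqref{eq:model}.

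Our lower bound draws on several known ideas. Hard instances that can be uncovered only one level per round come from parallel optimization~\cite{nemirovski,bs}. Information bounds on transcripts are standard in distributed estimation~\cite{bgmnw}. Many small coefficients mask a large one in~\cite{caiguo}, and~\cite{cltz} shows that adaptivity to the design makes $\ell_\infty$ recovery harder. We choose columns by likelihood-weighted sampling as in~\cite{cuff}, and we handle shared parameters by the multi-instance method~\cite{ik,cglq}.

\section{Preliminaries}

The columns $a_1,\dots,a_m$ of $A$ are independent $N(0,I_d/d)$ vectors. For a set of indices $U$, the submatrix $A_U$ consists of the columns in $U$, and $z_U$ is $z$ with the entries outside $U$ set to zero. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\overline v=v/\|v\|$, with $\overline 0=0$. Logarithms are natural, and $c,C$ denote positive absolute constants. Throughout, $m$ exceeds an absolute constant, and
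\begin{equation}\label{eq:standing}
k\ge4,\qquad 1\le L<k,\qquad k,d\le m^{1/100},\qquad \mu=\frac{k\log m}{d},\qquad Q=\lfloor m^{1/30}\rfloor .
\end{equation}
We have not optimized the two exponents.

\begin{definition}\label{def:dec}
A \emph{bottleneck decoder of depth $L$} consists of a partition of the features into $k$ groups, each of size at least $\lfloor m/k\rfloor$, together with the following measurable maps. The partition and the maps are fixed before $A$ is drawn. Let $A_g$ denote the columns in group $g$.
\begin{enumerate}
\item The \emph{shared parameters} $\alpha\in\{0,1\}^Q$ are an arbitrary function of $A$.
\item In layer $l=1,\dots,L$, each group $g$ posts a message in $\{0,1\}^Q$. The message is an arbitrary function of $A_g$, $y$, $\alpha$, and all messages of the earlier layers.
\item The output $\widehat z\in\R^m$ is an arbitrary function of $y$, $\alpha$, and the \emph{transcript} of all messages.
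\end{enumerate}
The error of the decoder is $\err(A)=\sup_{z\in\Sigma_k}\|\widehat z-z\|_\infty$.
\end{definition}

The definition is designed to contain the unrolled networks
\begin{equation}\label{eq:unrolled}
x^{l}=\sigma_l\big(x^{l-1}+W_l^T(y-Ax^{l-1})\big),\qquad x^0=0,
\end{equation}
run in finite precision, where column $j$ of $W_l$ is any function of $a_j$ and of shared parameters. Examples are the tied weights $W_l=\eta_lA$ with learned step sizes, and weights proportional to $(AA^T)^{-1}a_j$ as in~\cite{alista}.

If $\sigma_l$ acts coordinatewise, each group posts its contribution to $Ax^l$ and its $k$ largest entries. (Keeping only these entries in the output at most doubles the $\ell_\infty$ error.) If $\sigma_l$ keeps the $K=\mathcal{O}(k)$ largest entries overall, each group posts its own $K$ largest entries with their columns. In both cases the depth is unchanged, and by~\eqref{eq:standing} there is room for $m^{1/100}$ bits per number. The same reasoning covers momentum, Onsager corrections, least squares on the selected columns, and attention over the dictionary. The definition does not cover networks in which each of the $m$ units has private weights that depend on the whole dictionary.

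We use two sets of standard facts. First, if $\mu\le c$, then with probability at least $1-1/m$ the restricted isometry property
\begin{equation}\label{eq:rip}
\|A_U^TA_U-I\|\le 0.01\qquad\text{for all }|U|\le2k
\end{equation}
holds~\cite[Theorem 9.2]{fr}. Second, relative entropy is convex, does not increase under processing, and is at least twice the squared total variation distance (Pinsker's inequality). With respect to a product measure, the relative entropy of a joint law is at least the sum of those of its marginals~\cite{ct}.

\section{Algorithm and main theory}

Our decoder is Algorithm~\ref{alg}. Each layer thresholds the correlations of the columns with the current residual, and then projects out all the columns selected so far. The tolerance $\zeta$ accounts for finite precision.

\begin{algorithm}[t]
\caption{Stagewise thresholding}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} dictionary $A$, superposition $y$, depth $L$, tolerance $\zeta>0$.
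\State \textbf{Initialization:} $T\leftarrow\emptyset$, \ $\theta\leftarrow20\sqrt{(\log m)/d}$.
\For{$l=1,\dots,L$}
\State $\widetilde r\leftarrow$ the least-squares residual of $y$ on $A_T$, up to $\ell_2$ error $\zeta$
\State \textbf{if} $\|\widetilde r\|\le m\zeta$ \textbf{then} leave the loop
\State $T\leftarrow T\cup\{j:|\langle a_j,\widetilde r\rangle|\ge\theta\|\widetilde r\|\}$
\EndFor
\State \textbf{Return:} the least-squares coefficients $\widehat z$ of $y$ on $A_T$, up to $\ell_2$ error $\zeta$.
\end{algorithmic}
\end{algorithm}

A layer makes little progress in only two situations. Either the features that it misses are numerous, or they are unusually correlated with the features that it finds. We will show that each of these resources has one budget for the entire run. The $L$ layers therefore share the budgets, which gives the following rate.

\begin{theorem}\label{thm:upper}
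Suppose that $\mu\le c$. With probability at least $1-3/m$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:factorial}
\|\widehat z-z\|\le\Big(\frac{C\mu}{L}\Big)^{L/2}\|z\|+2m\zeta\qquad\text{for all }z\in\Sigma_k .
\end{equation}
Consequently, there is a bottleneck decoder of depth $L$ with $\err(A)\le\sqrt k\,(C\mu/L)^{L/2}$ on the same event.
\end{theorem}

\begin{proof}
\emph{Step 1: schedules.} Let $z\neq0$ have support $S$, with $|S|\le k$. A \emph{schedule} for $z$ is a sequence of disjoint, possibly empty sets $T_1,\dots,T_{k+1}$ whose union $U$ contains $S$ and satisfies $|U\setminus S|\le k$. Write $T_{<l}$, $T_{\ge l}$ and $T_{>l}$ for the corresponding unions. Let $P_l$ be the projection onto the orthogonal complement of the columns in $T_{<l}$, and put
\[
u_l=\overline{P_lAz_{T_{\ge l}}},\qquad q_l=\overline{P_lAz_{T_l}},\qquad c_l=\big\langle q_l,\,A\,\overline{z_{T_{>l}}}\big\rangle .
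\]
If $v$ is supported on $T_{\ge l}$, then $P_lAv=A(v-v')$ for some $v'$ supported on $T_{<l}$. Hence~\eqref{eq:rip} gives
\begin{equation}\label{eq:prip}
0.99\|v\|^2\le\|P_lAv\|^2\le1.01\|v\|^2 .
\end{equation}
We claim that with probability at least $1-3/m$, property~\eqref{eq:rip} holds and every $z$ and every schedule satisfy:
\begin{enumerate}
\item[(a)] $\sum_{l\le k}c_l^2\le60\mu$;
\item[(b)] if $|U\setminus S|=k$, then $|\langle a_j,u_l\rangle|<\theta/2$ for some $l$ and some $j\in T_l\setminus S$.
\end{enumerate}

First fix $z$ and the schedule. Condition on the columns in $T_1,\dots,T_l$. Then $q_1,\dots,q_l$ are fixed and mutually orthogonal. The number $c_l$ depends only on the components of the later columns along $q_l$, while $c_1,\dots,c_{l-1}$ depend only on their components along $q_1,\dots,q_{l-1}$. So, given $c_1,\dots,c_{l-1}$, the variable $c_l$ is either zero or $N(0,1/d)$. It follows that $\E\exp(d\sum_lc_l^2/4)\le2^{k/2}$, and
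\[
\P\Big(\sum_lc_l^2>52\mu\Big)\le2^{k/2}m^{-13k}\le m^{-12k}.
\]
For (b), reveal the columns in $S$, and then the columns in $U\setminus S$ in the order of the schedule. The vector $u_l$ is determined before any column of $T_l\setminus S$ is revealed. Thus the $k$ inner products in (b) all have magnitude at least $\theta/4$ with probability at most $\exp(-kd\theta^2/32)\le m^{-12k}$.

We next discretize $z$, whose scale is irrelevant. Sort its nonzero entries by decreasing magnitude, and round each ratio of consecutive magnitudes up to a multiple of $m^{-5}$ in $(0,1]$. Keeping the order and the signs, we obtain a vector $z'$ with support $S$ that belongs to a fixed family of at most $m^{7k}$ vectors. A product of consecutive ratios changes by at most $km^{-5}$. Dividing by the largest entry in $V$ and then normalizing, we get
\[
\big\|\overline{z_V}-\overline{z'_V}\big\|\le2k^{3/2}m^{-5}\le m^{-3}\qquad\text{for every }V\subseteq S .
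\]
By~\eqref{eq:prip}, replacing $z$ by $z'$ moves $u_l$ and $q_l$ by at most $3m^{-3}$. It therefore changes $c_l$ and $\langle a_j,u_l\rangle$ by at most $5m^{-3}$. Since $d\le m$, these changes are absorbed in passing from $52\mu$ to $60\mu$ and from $\theta/4$ to $\theta/2$. Each $z'$ has at most $(m+1)^k(k+1)^{2k}\le m^{4k}$ schedules, so a union bound proves the claim. We work on this event from now on.

\emph{Step 2: there are fewer than $k$ false selections.} Let $L'\le L$ be the number of layers in which the thresholding step is executed. In such a layer, the exact residual $r_l$ is nonzero, and $\overline{r_l}$ is within $2/m$ of $\overline{\widetilde r}$. Thus a newly selected index has $|\langle a_j,\overline{r_l}\rangle|\ge\theta/2$, and an index that remains unselected has
\begin{equation}\label{eq:unselected}
|\langle a_j,r_l\rangle|\le2\theta\|r_l\| .
\end{equation}
Suppose that $k$ indices outside $S$ are selected. Take the first $k$ of them, together with $S$, and place each index in $T_l$ if it is selected in layer $l$, and in $T_{k+1}$ if it is never selected. Up to and including the layer of the $k$th false selection, this schedule has $u_l=\overline{r_l}$. This contradicts (b).

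The entire run therefore defines a schedule. Here $T_l$ is the set newly selected in layer $l\le L'$, and $T_{L'+1}$ is the part of $S$ that is never selected. We have $r_l=P_lAz_{T_{\ge l}}$ for $l\le L'+1$.

\emph{Step 3: contraction.} Put $e_l=\|z_{T_{\ge l}}\|$. By~\eqref{eq:rip} and~\eqref{eq:prip},
\begin{equation}\label{eq:ls}
\|\widehat z-z\|\le1.01\|r_{L'+1}\|+\zeta\le1.02\,e_{L'+1}+\zeta .
\end{equation}
If $L'<L$, then $\|r_{L'+1}\|\le(m+1)\zeta$ and~\eqref{eq:factorial} follows. So assume that $L'=L$ and $e_{L+1}>0$, and put $h_l=\|z_{T_{\ge l}}\|_1/e_l$. For $l\le L$ and $v=z_{T_{>l}}$,
\[
\|P_lAv\|^2=\langle Av,r_l\rangle-\langle Av,P_lAz_{T_l}\rangle .
\]
By~\eqref{eq:unselected}, the first term on the right is at most $2\theta h_{l+1}e_{l+1}\|r_l\|$. The second has magnitude $|c_l|\,e_{l+1}\|P_lAz_{T_l}\|$. Applying~\eqref{eq:prip}, we obtain
\begin{equation}\label{eq:ratio}
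e_{l+1}/e_l\le3\theta h_{l+1}+2|c_l| .
\end{equation}
Since $h_{l+1}\le\sqrt k$, property (a) bounds the right side by $76\sqrt\mu$, which is at most $1/2$ for small $c$. Let $k_i=|S\cap T_i|$. Then
\[
h_l\le\sum_{i=l}^{L+1}\sqrt{k_i}\,\frac{e_i}{e_l}\le\sum_{i=l}^{L+1}2^{-(i-l)}\sqrt{k_i},
\]
and Young's convolution inequality gives $\sum_lh_l^2\le4\sum_ik_i\le4k$. Returning to~\eqref{eq:ratio},
\[
\sum_{l=1}^L(e_{l+1}/e_l)^2\le72\,\theta^2k+480\mu\le3\cdot10^4\mu .
\]
The AM--GM inequality now gives $e_{L+1}\le(3\cdot10^4\mu/L)^{L/2}\|z\|$. With~\eqref{eq:ls}, this proves~\eqref{eq:factorial}.

\emph{Step 4: implementation.} Take $\zeta=m^{-L-2}$, so that $2m\zeta\le(\mu/L)^{L/2}$. In each layer, a group posts its newly selected indices and their columns, with $\mathcal{O}(L\log m)$ bits per entry. By Step 2, fewer than $2k$ columns are ever posted. By~\eqref{eq:rip} and $\|y\|\le2\sqrt k$, the rounded columns determine the least-squares residual and coefficients up to error $\zeta$. A message has $\mathcal{O}(kdL\log m)\le Q$ bits, and off the good event we truncate it. Since $\|z\|\le\sqrt k$, the last assertion follows after enlarging $C$.
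\end{proof}

Inequality~\eqref{eq:factorial} uses only $d\le m$, and not the polynomial gap in~\eqref{eq:standing}. Our second theorem shows that no bottleneck decoder improves on it, apart from the value of $C$.

\begin{theorem}\label{thm:lower}
For every bottleneck decoder of depth $L$, with probability at least $1-2^{-Q}$,
\[
\err(A)\ge\frac12\min\Big\{1,\ \sqrt k\,\Big(\frac{\mu}{1024L}\Big)^{L/2}\Big\} .
\]
If $\mu\ge64$, then $\err(A)\ge1/2$ with the same probability.
\end{theorem}

For the proof we rescale the columns to have law $\gamma=N(0,I_d)$. The hard signals have at most one active feature in each group. They are arranged in levels of decreasing amplitude, so that each level hides the next. The last level cancels the contribution of one large \emph{target} feature.

\paragraph{Levels and amplitudes.}
Choose a target group, denoted by $*$. Each group $g$ receives a level $\ell(g)\in\{1,\dots,L+1\}$ and an amplitude $t_g\in[0,1]$. We write $\tau=t_*$, and we specify a set $D$ of \emph{tilted} groups. Put $\kappa_0^2=(\log Q)/(2d)$, so that $k\kappa_0^2\ge\mu/64$.
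\begin{itemize}
\item \emph{Flat case: $k\kappa_0^2\ge1$.} Every group has level $L+1$ and amplitude $1$, and $D=\emptyset$. This case applies whenever $\mu\ge64$.
\item \emph{Layered case: $k\kappa_0^2<1$.} Let $n=\lfloor(k-1)/L\rfloor$, and choose $\kappa\in(0,\kappa_0]$ such that
\[
\tau:=\sqrt n\,(\sqrt n\,\kappa)^L=\min\{1,\sqrt n\,(\sqrt n\,\kappa_0)^L\}.
\]
For each $l\le L$, give level $l$ and amplitude $(\sqrt n\,\kappa)^{l-1}$ to $n$ of the non-target groups. Let $D$ consist of the groups of level $L$. The target has level $L+1$ and amplitude $\tau$. Any remaining groups have level $L+1$ and amplitude $0$.
\end{itemize}
Since $n\ge k/(4L)$ and $4L\le4^L$, in both cases
\begin{equation}\label{eq:tau}
\tau\ge\min\big\{1,\sqrt k\,(\mu/(1024L))^{L/2}\big\}.
\end{equation}

\paragraph{The attack.}
A \emph{pool} is a set of $Mb$ features of one group, divided into $M=Q^{14}$ tuples of size $b=Q^{10}$. Given one pool in each group, the attack picks an index $J_g$ from each pool, and we write $x_g=a_{J_g}$. For $g\notin D$, the index is uniform. For $g\in D$, the attack picks a uniform tuple, and then picks a column $a$ of this tuple with probability proportional to
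\[
\Lambda(a)=\exp\big(-\kappa\langle x_*,a\rangle-\kappa^2\|x_*\|^2/2\big).
\]
This is the density of $N(-\kappa x_*,I)$ with respect to $\gamma$. The signal $z$ has entry $t_g$ at $J_g$ and is zero elsewhere, so $y=\sum_gt_gx_g$. The decoder \emph{survives} the attack if $\|\widehat z-z\|_\infty<\tau/2$.

\begin{lemma}\label{lem:attack}
Fix a value of $\alpha$. Suppose that the groups $A_g$ are independent with arbitrary laws $\nu_g$, and that the joint law of the attacked pools has relative entropy at most $H$ with respect to independent $\gamma$-distributed columns. Then the decoder survives with probability at most
\[
\beta(H)=\frac1M+k\sqrt Q\,\bigg(\sqrt{\frac{H+Q^2}{M}}+\sqrt{\frac Qb}\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
We compare the real experiment with a simulation in which group $g$ does not hold its active column until layer $\ell(g)$.

\emph{Step 1: the ideal law.} Put $w_*=(J_*,x_*)$, and $w_g=x_g$ for $g\neq*$. Under the \emph{ideal law} of $w=(w_g)_g$, the index $J_*$ is uniform in its pool. Independently of it, we draw independent vectors $\xi_g\sim\gamma$ and set
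\[
x_g=\xi_g-\kappa\xi_*\quad(g\in D),\qquad x_g=\xi_g\quad(g\notin D).
\]
The ideal law is $\prod_g\pi_g(dw_g)$, where $\pi_*$ is the product of the uniform law and $\gamma$, $\pi_g=N(-\kappa x_*,I)$ for $g\in D$, and $\pi_g=\gamma$ otherwise. In the layered case $\tau=n\kappa(\sqrt n\,\kappa)^{L-1}$, so the target cancels from the superposition:
\begin{equation}\label{eq:cancel}
y=\sum_{g:\,\ell(g)\le L}t_g\xi_g .
\end{equation}

\emph{Step 2: the real experiment.} Let $p_g$ be the density of $w_g$ with respect to $\pi_g$, and let $K_g(\cdot\,|\,w_g)$ be the conditional law of $A_g$ given $w_g$. For $g\in D$, both are taken conditionally on $x_*$. Given $w$, the groups are independent with laws $K_g(\cdot\,|\,w_g)$.

For a transcript $s$, let $R_g^l=R_g^l(y,s)$ be the set of values of $A_g$ for which group $g$ posts the messages prescribed by $s$ in layers $1,\dots,l$, when it is shown $y$ and the preceding layers of $s$. The set $R_g^0$ is the whole space. The decoder produces $s$ if and only if $A_g\in R_g^L$ for every $g$. With respect to the ideal law times counting measure, $(w,s)$ therefore has density
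\begin{equation}\label{eq:real}
\prod_gp_g(w_g)\,K_g(R_g^L\,|\,w_g).
\end{equation}

\emph{Step 3: the simulation.} Draw $w$ from the ideal law and set $y=\sum_gt_gx_g$. In the layers before $\ell(g)$, group $g$ uses an independent sample $A'_g\sim\nu_g$. Put $R_g=R_g^{\ell(g)-1}$. If $\ell(g)\le L$, then from layer $\ell(g)$ onward the group uses a new sample, drawn from $K_g(\cdot\,|\,w_g)$ conditioned on $R_g$. (If $K_g(R_g\,|\,w_g)=0$, it keeps $A_g'$.) We call the samples $A'_g$ and the independent randomness used for the new samples the \emph{coins}.

Where all $K_g(R_g\,|\,w_g)$ are positive, the simulated pair $(w,s)$ has density
\[
\prod_g\nu_g(R_g)\,\frac{K_g(R_g^L\,|\,w_g)}{K_g(R_g\,|\,w_g)} .
\]
Elsewhere~\eqref{eq:real} vanishes. So, almost surely in the simulation, the ratio of the real density to the simulated density is
\[
\prod_g\rho_g^{R_g}(w_g),\qquad\text{where}\quad\rho_g^R(w_g)=\frac{p_g(w_g)\,K_g(R\,|\,w_g)}{\nu_g(R)} .
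\]
Using $(1-\prod_g\rho_g)_+\le\sum_g(1-\rho_g)_+$, the total variation distance between the two laws of $(w,s)$ is at most
\begin{equation}\label{eq:tv}
\sum_g\E\big(1-\rho_g^{R_g}(w_g)\big)_+ .
\end{equation}
Here and in the next two steps, expectations refer to the simulation.

\emph{Step 4: a group knows little about its active column.} Fix $g$. Let $\mathcal F$ be the $\sigma$-field generated by the coins, by $x_*$ if $g\in D$, and, if $\ell(g)\ge2$, by $y$ and all $w_{g'}$ with $\ell(g')\le\ell(g)-2$.

If $\ell(g)=1$, then $R_g$ is the whole space. Otherwise $R_g$ is determined by $y$, by $A'_g$, and by the first $\ell(g)-2$ layers of the transcript. These layers use the kernels $K_{g'}$ only for $\ell(g')\le\ell(g)-2\le L-1$, and no such group is tilted. Hence the measure $\pi_g$ and the function $\rho_g^{R_g}(\cdot)$ are $\mathcal F$-measurable.

Let $f$ be the conditional density of $w_g$ given $\mathcal F$, with respect to $\pi_g$. We claim that
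\begin{equation}\label{eq:chi}
\E\int f^2\,d\pi_g\le Q .
\end{equation}
In the layered case, if $\ell(g)=1$ then $f=1$ by the definition of $\mathcal F$, and if $\ell(g)=L+1$ then $f=1$ by~\eqref{eq:cancel}. In all other cases, the only information about $\xi_g$ in $\mathcal F$ is one Gaussian vector whose coordinates have some correlation $\varrho$ with the corresponding coordinates of $\xi_g$. A Gaussian integral then shows that the left side of~\eqref{eq:chi} equals $(1-\varrho^2)^{-d}$. In the flat case this vector is $y$, and $\varrho^2=1/k$. In the layered case, by~\eqref{eq:cancel}, it is $\sum t_{g'}\xi_{g'}$, summed over $\ell(g)-1\le\ell(g')\le L$. Level $\ell(g)-1$ alone contributes variance $t_g^2/\kappa^2$ to each coordinate, so $\varrho^2\le\kappa^2$. In both cases $\varrho^2\le\min\{1/4,\kappa_0^2\}$, and therefore $(1-\varrho^2)^{-d}\le e^{2\kappa_0^2d}=Q$.

By~\eqref{eq:chi}, Cauchy--Schwarz, and $(1-\rho)_+^2\le(1-\rho)_+$,
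\begin{equation}\label{eq:cs}
\E\big(1-\rho_g^{R_g}(w_g)\big)_+\le\sqrt Q\,(\E\Delta_g)^{1/2},\qquad\text{where}\quad\Delta_g=\int\big(1-\rho_g^{R_g}\big)_+\,d\pi_g .
\end{equation}

\emph{Step 5: messages reveal little about a random tuple.} For a fixed set $R$, the function $\rho_g^R$ is the density of $w_g$ when the attack is applied to $A_g\sim\nu_g(\cdot\,|\,R)$. So $\Delta_g$ is the total variation distance between this law, at $R=R_g$, and $\pi_g$.

Condition on $w$ and on all coins other than $A'_g$. The messages of $g$ before layer $\ell(g)$ then partition the values of $A'_g$ into at most $2^{LQ}$ cells, and $R_g$ is the cell that contains $A'_g$. Conditioning on the cell raises the expected relative entropy of the pool by the mutual information between the pool and the cell, which is at most $LQ\le Q^2$. Thus the pool has expected relative entropy at most $H+Q^2$ under $\nu_g(\cdot\,|\,R_g)$. By superadditivity and Pinsker's inequality, a uniformly chosen tuple, together with its position, is within expected total variation distance $\sqrt{(H+Q^2)/M}$ of a Gaussian tuple at an independent uniform position.

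It remains to apply the selection rule to a Gaussian tuple. For $g\notin D$, the result has law exactly $\pi_g$. For $g\in D$, let $Z$ be the average of $\Lambda$ over the tuple. Relative to a uniform choice of the column $a$, the rule has density $\Lambda(a)/Z$. Under the density $\Lambda(a)$, the chosen column would have law $\pi_g$. Given $x_*$, the total variation distance between these two is $\frac12\E|1-Z|\le(e^{\kappa^2\|x_*\|^2}/b)^{1/2}$. Moreover $\E e^{\kappa^2\|x_*\|^2}=(1-2\kappa^2)^{-d/2}\le Q$. Altogether,
\begin{equation}\label{eq:delta}
\E\Delta_g\le\sqrt{(H+Q^2)/M}+\sqrt{Q/b}.
\end{equation}

\emph{Step 6: conclusion.} If the decoder survives, then $J_*$ is the unique index of the target group at which $|\widehat z_j|$ is largest. This index is a function of $(y,s)$. In the simulation the target group uses $A'_*$ in every layer, so $(y,s)$ is independent of $J_*$, and the index is correct with probability at most $1/M$. Adding~\eqref{eq:tv} and using~\eqref{eq:cs} and~\eqref{eq:delta} gives $\beta(H)$.
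\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a value of $\alpha$, and run the decoder with this value on every dictionary. Let $p$ be the probability that its error is below $\tau/2$ on all signals that have one entry $t_g$ in each group $g$ and are zero elsewhere. We show that $p\le4^{-Q}$. A union bound over the $2^Q$ values of $\alpha$, together with~\eqref{eq:tau}, then proves the theorem.

Suppose that $p>4^{-Q}$. Each group has at least $Q^{29}$ features, so it contains $2Q$ disjoint pools. Attack the same dictionary $2Q$ times, using the $i$th pool of each group in the $i$th attack. Let $E_i$ be the event that the decoder survives the first $i$ attacks. Since $\P(E_{2Q})\ge p>2^{-2Q}$, there is an $i$ with $0\le i<2Q$ and
\begin{equation}\label{eq:half}
\P(E_{i+1}\,|\,E_i)>1/2 .
\end{equation}

Let $\Phi$ be the record of the first $i$ attacks, consisting of the chosen indices, the chosen columns, and the transcripts. It determines $E_i$. Given $\Phi$, the groups are independent. Indeed, once the chosen columns are fixed, every selection probability and every constraint $A_g\in R_g^L$ involves the remaining columns of a single group, so the conditional density factorizes.

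Let $X$ denote the columns in the pools of attack $i+1$, and let $H(\Phi)$ be the relative entropy of their conditional law given $\Phi$. Let $Y$ consist of all other columns and the randomness used by the first $i$ attacks, so that $Y$ is independent of $X$. Let $\Pi$ be the list of the first $i$ transcripts. It has at most $2Q\cdot LkQ\le2Q^4$ bits, and $\Phi$ is a function of $(Y,\Pi)$. Given $(Y,\Pi)$, the law of $X$ is Gaussian conditioned on an event of probability $\P(\Pi\,|\,Y)$. By convexity,
\[
H(\Phi)\le\E\Big[\log\frac1{\P(\Pi\,|\,Y)}\,\Big|\,\Phi\Big].
\]
We also have $\E[1/\P(\Pi\,|\,Y)]\le2^{2Q^4}$ and $\P(E_i)\ge p$. Jensen's inequality gives
\[
\E[H(\Phi)\,|\,E_i]\le\log\big(2^{2Q^4}/p\big)\le3Q^4 .
\]
Now apply Lemma~\ref{lem:attack} conditionally on $\Phi$. Since $\beta$ is concave and increasing, and $k\le Q$,
\[
\P(E_{i+1}\,|\,E_i)\le\beta(3Q^4)\le Q^{-14}+Q^{3/2}\big(2Q^{-5}+Q^{-9/2}\big)^{1/2}\le3Q^{-3/4}.
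\]
For large $m$ this contradicts~\eqref{eq:half}.
\end{proof}

Solving the two bounds for $d$ gives the tradeoff.

\begin{corollary}\label{cor}
Assume~\eqref{eq:standing}, let $0<\varepsilon<1/2$, and put
\[
d_L=k\log m\cdot\max\Big\{1,\ \frac1L\Big(\frac k{\varepsilon^2}\Big)^{1/L}\Big\}.
\]
If $d\ge Cd_L$, then some bottleneck decoder of depth $L$ has $\err(A)\le\varepsilon$ with probability at least $1-3/m$. If $d\le cd_L$, then every bottleneck decoder of depth $L$ has $\err(A)>\varepsilon$ with probability at least $1-2^{-Q}$.
\end{corollary}

\begin{proof}
If $d\ge Cd_L$, then $\mu\le1/C$ and $\mu/L\le(\varepsilon^2/k)^{1/L}/C$, so Theorem~\ref{thm:upper} applies for large $C$. If $d\le cd_L$, then either $\mu\ge1/c$ or $\mu/L\ge(\varepsilon^2/k)^{1/L}/c$. For $c\le2^{-14}$, Theorem~\ref{thm:lower} gives $\err(A)\ge\min\{1/2,2\varepsilon\}$ in both cases.
\end{proof}

\section{Comparison of decoders}

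Table~\ref{tab} compares Corollary~\ref{cor} with the standard guarantee for IHT, whose error contracts by a factor $C\sqrt\mu$ per iteration~\cite{iht,fr}. At each constant depth, IHT is already optimal up to a constant factor in $d$. No choice of learned step sizes, thresholds or nonlinearities in~\eqref{eq:unrolled} can improve the exponent $1+1/L$. For growing depth, Algorithm~\ref{alg} saves a further factor of order $L$, until the dimension reaches $k\log m$. This happens when $k^{1/L}=\mathcal{O}(L)$, that is, at $L=\Theta(\log k/\log\log k)$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & IHT guarantee & Best bottleneck decoder\\
\midrule
Dimension at constant depth $L$ & $\mathcal{O}(k^{1+1/L}\log m)$ & $\Theta(k^{1+1/L}\log m)$\\
Dimension at any depth $L<k$ & $\mathcal{O}(k^{1+1/L}\log m)$ & $\Theta\big((k+k^{1+1/L}/L)\log m\big)$\\
Depth at dimension $Ck\log m$ & $\mathcal{O}(\log k)$ & $\Theta(\log k/\log\log k)$\\
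\bottomrule
\end{tabular}
\caption{Requirements for constant entrywise error on all of $\Sigma_k$, under~\eqref{eq:standing}.}\label{tab}
\end{table}

The lower bounds concern Gaussian dictionaries with $m\ge\max\{d,k\}^{100}$, and decoders that satisfy Definition~\ref{def:dec}. We make no claim about specially designed dictionaries, or about general networks in which every weight may depend on all of $A$.

\end{document}
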